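\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\tPO}{\theta_{\mathrm{PO}}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Without a Map: Exact Convexity and Parametric Rates\\ for the Performative Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miller, Perdomo and Zrnic gave sufficient conditions for the performative risk to be convex, and minimized it at rate $1/n$ when the data form a location family. We strengthen both results. First, we replace mixture dominance and the sensitivity threshold by a necessary and sufficient criterion, which gives the exact worst-case modulus of convexity of every Lipschitz distribution map. Second, we attain the rate $1/n$ when each individual has their own bounded linear response to the deployed model and the distribution of these responses is completely unknown. The algorithm fits no model of the distribution map: two samples give an exactly unbiased estimate of the performative gradient. With an extra logarithmic factor it covers all subgaussian location-scale families. Its dependence on the sample size and on both dimensions is minimax optimal up to logarithms, whereas methods that see the data only through the loss cannot beat $1/\sqrt n$.
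\end{abstract}

\section{Introduction}

A lender that changes its scoring rule also changes the applications it receives. Performative prediction \cite{perdomo} describes this feedback by a distribution map $\D(\cdot)$: deploying $\theta\in\R^d$ produces data $z\sim\D(\theta)$ in $\R^m$. The learner wants a minimizer $\tPO$ of the performative risk
\[
\PR(\theta)=\E_{z\sim\D(\theta)}\,\ell(z;\theta).
\]

Miller, Perdomo and Zrnic \cite{mpz} showed when this goal is within reach. Their main theorem concerns a loss that is $\gamma$-strongly convex in $\theta$ and $\beta$-smooth in $z$, and an $\epsilon$-sensitive map. Under a condition called mixture dominance, it states that $\PR$ is $(\gamma-2\epsilon\beta)$-convex. They refine the constant for location-scale families. For location families $z=z_0+\mu\theta$, they estimate $\mu$ and obtain excess risk $O((d+m+\log(1/\delta))/n+1/(\delta n))$ with probability $1-\delta$.

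Two gaps remain. The conditions for convexity are only sufficient, so they do not decide whether a given map preserves convexity. The fast rate requires all individuals to respond identically, so it does not extend to the location-scale families covered by the convexity theory. This paper addresses both gaps.

\subsection{Our Contributions}

Move the parameter at unit speed along a segment $(\theta_t)$, and let $s(t)$ be the Wasserstein speed of $\D(\theta_t)$. Let $\cG$ be a class of functions describing how the loss may depend on $z$. Examples are the convex, the strongly convex, and the convex Lipschitz functions.

\begin{theorem}[Informal]
The performative risk is $\lambda$-convex for every $\gamma$-strongly convex, $\beta$-smooth loss with $\ell(\cdot;\theta)\in\cG$ if and only if, on every segment and for every $g\in\cG$,
\[
\gamma-2\beta s(t)+\frac{d^2}{dt^2}\,\E_{z\sim\D(\theta_t)}\,g(z)\ \ge\ \lambda .
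\]
\end{theorem}

Both convexity theorems of \cite{mpz} follow by bounding the terms of this inequality separately. The criterion also certifies convexity where those theorems do not, including cases where mixture dominance fails. For losses that are only known to be convex in $z$, it shows that the convex order condition of \cite{mpz} is necessary, and that the threshold $\gamma/(2\beta)$ is sharp for \emph{every} map satisfying that condition.

Our second result concerns \emph{linear response maps},
\begin{equation}\label{eq:linear}
z\sim\D(\theta)\iff z\overset{d}{=}a+B\theta,
\end{equation}
where $(a,B)\in\R^m\times\R^{m\times d}$ is random with an arbitrary unknown joint law. Each sample comes from a fresh individual, and only $z$ is observed. Location families are the case of constant $B$. The class also contains all location-scale families, and strategic agents who respond to a linear score with individual quadratic costs.

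\begin{theorem}[Informal]
Suppose that the loss is Lipschitz and smooth, the data are subgaussian, and $\PR$ is strongly convex. For linear response maps with bounded $B$, a stochastic gradient method has excess risk $O(\log(1/\delta)/n)$ with probability $1-\delta$. For bounded or subgaussian $B$, using deployments of constant mean square norm, the minimax excess risk is $\widetilde\Theta(\min\{1,d^2m/n\})$.
\end{theorem}

Thus an infinite-dimensional class of maps admits the parametric rate. The lower bound holds already for scale families.

\subsection{Related Work}

Mixture dominance remains the standard route to convexity; see the survey \cite{survey}. Zhao \cite{zhao} keeps it and relaxes strong convexity of the loss. Cyffers et al.\ \cite{cyffers} prove convexity for linear classifiers under a sign condition on a linear shift. These conditions are sufficient ones, and we know of no earlier characterization for general maps. The sufficiency half of our criterion refines the argument of \cite{mpz}. The orderings involved are treated in \cite{shaked}.

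Existing model-based algorithms assume a location family \cite{mpz,jagadeesan,narang}, a known parametric family of distributions \cite{izzo,hamaguchi}, or a known shift operator \cite{cyffers}. Lin and Zrnic \cite{lin} allow a misspecified parametric model and obtain $\widetilde O(n^{-1/2})$ plus a misspecification error that does not vanish. Derivative-free methods \cite{flaxman,hikima} need no model. Neither does the trust-region method of Du, Xie and Dong \cite{du}, which is motivated by heterogeneous populations. Proposition~\ref{prop:values} shows that methods of these last two kinds cannot beat $n^{-1/2}$ in our setting. To our knowledge, no near-$1/n$ rate was known for \eqref{eq:linear}, or for general location-scale families with unknown base distribution.

Our estimator combines several classical ideas. Kernel estimates of gradients go back to Polyak and Tsybakov \cite{pt}. Exact differentiation of band-limited functions, and approximation by them, are due to Bernstein, M.~Riesz, Jackson and de la Vall\'ee Poussin \cite{nikolskii}; see \cite{ik} for a statistical use. Removing bias by sampling a random level is due to McLeish \cite{mcleish} and Rhee and Glynn \cite{rhee}. The new step is to split the \emph{known loss} into frequency bands in $z$ and to give each band its own size of deployment perturbation. In statistics, \eqref{eq:linear} is the random coefficients model, in which recovering the law of $(a,B)$ is an ill-posed problem \cite{beran,gaillac}. We never estimate this law.

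\subsection{Additional Preliminaries}

The set $\Theta\subseteq\R^d$ is closed and convex, with more than one point. Vector norms are Euclidean, and $C,c,C_0,C_1$ denote positive absolute constants. A function is $\lambda$-convex if subtracting $\frac\lambda2\|\theta\|^2$ leaves it convex. Losses are differentiable in $\theta$. Each $\D(\theta)$ has a finite first moment and integrates each $\ell(\cdot;\theta')$. We keep the labels of \cite{mpz} for the following assumptions, in which $\theta,\theta'$ range over $\Theta$.
\begin{itemize}
\item[(A1)] $W_1(\D(\theta),\D(\theta'))\le\epsilon\|\theta-\theta'\|$.
\item[(A2)] $\nabla_\theta\ell(\cdot;\theta)$ is $\beta$-Lipschitz on the union of the supports of the $\D(\theta')$.
\item[(A3a)] $\theta\mapsto\E_{z\sim\D(\theta')}\ell(z;\theta)$ is $\gamma$-convex.
\item[(A3b)] $\ell(\cdot;\theta)$ is $\gamma_z$-convex on $\R^m$, where $\gamma_z\ge0$.
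\item[(A4)] Mixture dominance: $\theta\mapsto\E_{z\sim\D(\theta)}\ell(z;\theta')$ is convex.
\end{itemize}
A location-scale family is $z=(\Sigma_0+\Sigma(\theta))z_0+\mu_0+\mu\theta$, with $z_0$ centered and $\Sigma(\cdot)$ linear. It has the form \eqref{eq:linear} with $B\theta=\Sigma(\theta)z_0+\mu\theta$. We write $H$ for the Huber function, equal to $x^2/2$ on $[-1,1]$ and to $|x|-1/2$ elsewhere.

\section{Contrasting Losses and Data}

Call an algorithm \emph{loss-based} if it uses a sample $z$ only through the function $\ell(z;\cdot)$. Retraining, derivative-free methods and the method of \cite{du} are loss-based. Such algorithms miss the parametric rate even when all the conditions for convexity hold. The proof adapts the two-point argument for derivative-free optimization \cite{jamieson,shamir}.

\begin{proposition}\label{prop:values}
Let $\Theta=[-1,1]$ and $\ell(z;\theta)=H(z_1)+z_2+\frac12(\theta-1)^2$. For each $n$ there are two location families with $1$-convex risks such that every loss-based algorithm using $n$ samples has expected excess risk at least $c/\sqrt n$ on one of them.
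\end{proposition}

\begin{proof}
Let $\eta=n^{-1/4}/4$. Let $A$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that $\E A=0$ and $\E A^2=2$. The two maps are $z_1=1+\theta\pm\eta A$, with $z_2\sim\mathcal N(0,1)$ independent of $A$. On $\Theta$ we have $\PR_\pm'(\theta)=\theta+\E\min\{\theta\pm\eta A,0\}$. Both risks are therefore $1$-convex, with minimizers $2\eta/5$ and $\eta/2$.

After deploying any $\theta\in\R$, observing $\ell(z;\cdot)$ is equivalent to observing $X+z_2$, where $X=H(1+\theta\pm\eta A)-H(1+\theta)$. Here $|X|\le2\eta$, $|\E X|\le\eta^2$ and $\E X^2\le2\eta^2$. If $X'$ is an independent copy of $X$, the $\chi^2$-divergence of $X+z_2$ from $\mathcal N(0,1)$ satisfies
\[
1+\chi^2=\E e^{XX'}\le1+(\E X)^2+(\E X^2)^2\le1+5\eta^4 .
\]
By successive conditioning, either transcript has $\chi^2$-divergence at most $(1+5\eta^4)^n-1<0.02$ from the transcript with $X\equiv0$. The two transcripts are thus within total variation distance $0.15$. Under one of the maps, the output is at least $\eta/20$ from the minimizer with probability at least $0.4$. Its excess risk is then at least $\eta^2/800$.
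\end{proof}

The algorithm of Section~\ref{sec:alg} escapes this bound by evaluating the loss at points $z$ that were never observed. We first determine when the risk is convex.

\section{Convexity of the Performative Risk}\label{sec:convex}

Assume (A1) throughout this section. A \emph{segment} is a path $\theta_t=\theta_0+tv$ in $\Theta$, with $\|v\|=1$ and $t\in[0,t_1]$. Along it, write $\D_t=\D(\theta_t)$ and
\[
G_g(t)=\E_{z\sim\D_t}\,g(z),\qquad s(t)=\lim_{h\to0}\frac{W_1(\D_{t+h},\D_t)}{|h|},\qquad S(t)=\int_0^t(t-x)s(x)\,dx .
\]
The speed $s$ exists almost everywhere and is at most $\epsilon$ (Appendix~\ref{app:background}).

Let $\cG$ be a set of functions that are integrable under every $\D(\theta)$. A loss is \emph{$\cG$-admissible} if it satisfies (A2) and (A3a), and $\ell(\cdot;\theta)\in\cG$ for all $\theta\in\Theta$. We call $\cG$ \emph{rich} if it is convex, is closed under adding constants, and contains a function $g_0$ with the following property: for each $f\in C_c^\infty(\R^m)$, we have $g_0+\eta f\in\cG$ for all sufficiently small $|\eta|$.

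\begin{theorem}\label{thm:convex}
Let $\lambda\in\R$. Consider the condition that, on every segment and for every $g\in\cG$,
\begin{equation}\label{eq:criterion}
t\mapsto G_g(t)+\frac{\gamma-\lambda}2\,t^2-2\beta S(t)\quad\text{is convex.}
\end{equation}
If it holds, then $\PR$ is $\lambda$-convex for every $\cG$-admissible loss. If $\cG$ is rich, the converse also holds.
\end{theorem}

To recover \cite[Theorem 3.1]{mpz}, take $\cG=\{\ell(\cdot;\theta):\theta\in\Theta\}$. Mixture dominance makes $G_g$ convex, and $s\le\epsilon$, so \eqref{eq:criterion} holds with $\lambda=\gamma-2\epsilon\beta$. Our proof needs neither densities nor differentiability of $\PR$.

For losses that are convex in $z$, the criterion has a closed form. The \emph{convex order condition} of \cite[Appendix A]{mpz} requires $\theta\mapsto\E_{z\sim\D(\theta)}g(z)$ to be convex for every integrable convex $g$.

\begin{corollary}\label{cor:exact}
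Suppose that each $\D(\theta)$ has a finite second moment, and put $M(t)=\E_{z\sim\D_t}\|z\|^2$. Let $\Lambda$ be the supremum of those $\lambda$ for which every loss satisfying (A2), (A3a) and (A3b) has a $\lambda$-convex risk.
\begin{itemize}
\item[(i)] If the convex order condition fails, then $\Lambda=-\infty$.
\item[(ii)] If it holds, then
\[
\Lambda=\inf_{\text{segments}}\ \essinf_t\Big\{\gamma-2\beta s(t)+\frac{\gamma_z}2M''(t)\Big\}.
\]
For $\gamma_z=0$ this equals $\gamma-2\beta\epsilon_*$, where $\epsilon_*$ is the least constant in (A1).
\item[(iii)] Linear response maps with $\E(\|a\|^2+\|B\|_F^2)<\infty$ satisfy the convex order condition, with $M''=2\E\|Bv\|^2$ and $s\le\E\|Bv\|$.
\end{itemize}
\end{corollary}

For linear response maps and $\gamma_z>0$, the corollary implies
\begin{equation}\label{eq:old}
\Lambda\ge\max\Big\{\gamma-\beta^2/\gamma_z,\ \ \gamma-2\epsilon\beta+\gamma_z\min_{\|v\|=1}\E\|Bv\|^2\Big\}.
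\end{equation}
The first bound follows from $\E\|Bv\|^2\ge s^2$ by minimizing over $s$, and the second from $s\le\epsilon$. For location-scale families, \eqref{eq:old} yields \cite[Theorem 3.3]{mpz}. The exact value can be much larger.

\begin{example}
For a location family on a set $\Theta$ with interior, $s=\|\mu v\|$. Hence
\[
\Lambda=\min_{\|v\|=1}\big\{\gamma-2\beta\|\mu v\|+\gamma_z\|\mu v\|^2\big\}.
\]
Take $(\gamma,\beta,\gamma_z)=(3,2,1)$ and $\mu=\operatorname{diag}(4,10)$. The bound of \cite{mpz} is $-1$, which does not certify convexity. In fact $\Lambda=3$.
\end{example}

\begin{example}
Let $z=z_0+\phi(\theta)$, with $\phi$ Lipschitz and $C^2$, and let $\Theta$ have interior. If $\phi$ is not affine on $\Theta$, mixture dominance fails even for some losses that are linear in $z$. Let $\cG$ consist of the convex $L$-Lipschitz functions, $L>0$. This class is rich, with $g_0=\frac L2\sqrt{1+\|z\|^2}$. For $g\in\cG$, convexity and the Lipschitz bound give
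\[
G_g(t+h)+G_g(t-h)-2G_g(t)\ge-L\|\phi(\theta_{t+h})+\phi(\theta_{t-h})-2\phi(\theta_t)\|.
\]
So $G_g''\ge-L\|\partial_v^2\phi\|$ as distributions, and a linear $g$ attains equality at any prescribed point. Since $s=\|\partial_v\phi\|$, the exact worst-case modulus is
\[
\inf_{\theta\in\Theta,\ \|v\|=1}\big\{\gamma-2\beta\|\partial_v\phi(\theta)\|-L\|\partial_v^2\phi(\theta)\|\big\}.
\]
\end{example}

\section{Optimization Algorithms}\label{sec:alg}

We now assume \eqref{eq:linear}. As in \cite{mpz}, the loss is known, the response model holds on all of $\R^d$, and the learner may deploy parameters outside $\Theta$. Let $u$ be uniform on the unit sphere of $\R^d$ and independent of $(a,B)$. We make three assumptions, with positive constants $L$ and $\kappa$.
\begin{itemize}
\item[(B1)] The loss is $C^1$. For $\theta\in\Theta$ and $z\in\R^m$, both $\|\nabla_z\ell\|$ and $\|\nabla_\theta\ell\|$ are at most $L$, and $\nabla_z\ell(\cdot;\theta)$ is $\beta_z$-Lipschitz.
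\item[(B2)] For $\theta\in\Theta$ and $z\sim\D(\theta)$, we have $\E e^{v^\top(z-\E z)}\le e^{K^2\|v\|^2/2}$ for all $v\in\R^m$.
\item[(B3)] Either (a) $\|B\|_{\mathrm{op}}\le\kappa$ almost surely, or (b) $\E\exp(\|Bu\|^2/\kappa^2)\le2$.
\end{itemize}
On a bounded $\Theta$, every location-scale family with subgaussian $z_0$ satisfies (B2) and (B3b). If $\Theta$ and the data it induces are bounded, any $C^2$ loss can be made to satisfy (B1) by a smooth cutoff in $z$ that leaves $\PR$ unchanged on $\Theta$.

\subsection{Estimating the Gradient without a Model}

Fix $\theta\in\Theta$ and write $f=\ell(\cdot;\theta)$. By dominated convergence,
\begin{equation}\label{eq:grad}
\nabla\PR(\theta)=\E\,\nabla_\theta\ell(a+B\theta;\theta)+\E\,B^\top\nabla f(a+B\theta).
\end{equation}
The second term involves the joint law of $(a,B)$, of which we see only projections.

To see how it can be estimated, suppose that $f$ has frequencies of norm at most $1/h$. Then $t\mapsto f(a+B\theta+tBu)$ has frequencies at most $\kappa/h$, whoever the individual is. The derivative of such a function is exactly a weighted average of its values at distances of order $h/\kappa$. A general smooth $f$ is a sum of such pieces, and the piece at scale $h$ has size $O(h^2)$. After division by $h$ the pieces are still summable, so we can sample one of them at random. The construction has three ingredients.

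\paragraph{The step.} Fix an even function $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$. Let $\varphi$ be the real Schwartz function with $\int\varphi(t)e^{i\xi t}dt=\chi(\xi)$. Let $T$ have density $|\varphi'(t)|(1+|t|)/c_\varphi$, where $c_\varphi$ normalizes it, and set $\omega(t)=-c_\varphi\operatorname{sign}(\varphi'(t))/(1+|t|)$. All moments of $T$ are finite. Integration by parts gives, for Lipschitz $g$,
\begin{equation}\label{eq:parts}
\E[\omega(T)g(T)]=\int\varphi(t)g'(t)\,dt .
\end{equation}

\paragraph{The smoothing.} We use a symmetric density $p$ on $\R^m$, with second moment $\rho^2=\int\|y\|^2p(y)\,dy$.
\begin{itemize}
\item Under (B3a), $p$ is the law of $\kappa\sqrt m\,(X_1,\dots,X_m)$, where the $X_i$ are independent with density proportional to $(\sin(x/4)/x)^4$. Since $\E X_i^2=12$, we have $\rho=\sqrt{12}\,\kappa m$.
\item Under (B3b), $p$ is $\mathcal N(0,\sigma^2I_m)$ with $\sigma=\kappa\log(en)$. Then $\rho=\kappa\sqrt m\log(en)$.
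\end{itemize}
Let $Y$ have density $p(y)(1+\|y\|^2/\rho^2)/2$, and put $W=2/(1+\|Y\|^2/\rho^2)$. Then $\E[Wg(Y)]=\int gp$.

\paragraph{The level.} Fix $h>0$ and define
\[
h_j=2^{-j}h,\qquad k=1+\beta_zh\rho/L,\qquad c_j=\min\{1,2^{-j}k\},\qquad N=\sum_{j\ge1}c_j\le2+\log_2k .
\]
Let $J$ equal $0$ with probability $q_0=1/2$, and $j\ge1$ with probability $q_j=c_j/(2N)$.

\medskip
Draw $u,T,Y,J$ independently. Then observe independent samples $z'\sim\D(\theta)$ and $z\sim\D(\theta+h_JTu)$, and set
\begin{align}
\widehat\Delta_0&=W\big[f(z+hY)-f(z'+hY)\big],\nonumber\\
\widehat\Delta_j&=\tfrac W2\big[f(z+h_jY)+f(z-h_jY)-f(z+2h_jY)-f(z-2h_jY)\big]\qquad(j\ge1),\nonumber\\
\widehat g&=\nabla_\theta\ell(z';\theta)+\frac{d\,\omega(T)\,\widehat\Delta_J}{q_J\,h_J}\,u .\label{eq:estimator}
\end{align}
This costs two samples, one gradient of the loss and at most four loss values.

\begin{lemma}\label{lem:oracle}
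Assume (B1)--(B3), and let $V=C_0L\big(1+d(K\sqrt m/h+N\rho)\big)$ for a large enough absolute constant $C_0$. Then $\E\exp(\|\widehat g\|^2/V^2)\le2$. Under (B3a), $\E\widehat g=\nabla\PR(\theta)$. Under (B3b), $\|\E\widehat g-\nabla\PR(\theta)\|\le V/\sqrt n$.
\end{lemma}

\subsection{Upper and Lower Bounds}

Lemma~\ref{lem:oracle} uses no convexity, so $\widehat g$ can be passed to any stochastic first-order method. Algorithm~\ref{alg} uses projected gradient descent with the weighted averaging of \cite{lacoste}.

\begin{algorithm}[h]
\caption{Multiscale Gradient Descent for Linear Response Maps}\label{alg}
\begin{algorithmic}
\STATE Choose any $\theta_1\in\Theta$.
\FOR{$i=1$ {\bfseries to} $n$}
\STATE Draw $u,T,Y,J$. Deploy $\theta_i$ and $\theta_i+h_JTu$, and observe one sample from each.
\STATE Compute $\widehat g_i$ by \eqref{eq:estimator}, and set $\theta_{i+1}=\operatorname{Proj}_\Theta\big(\theta_i-\frac4{\lambda(i+1)}\widehat g_i\big)$.
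\ENDFOR
\STATE Return $\widehat\theta_n=\frac2{n(n+1)}\sum_{i=1}^ni\,\theta_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:linear} and (B1)--(B3), and suppose that $\PR$ is $\lambda$-convex on $\Theta$ with $\lambda>0$. For every $n\ge1$ and $\delta\in(0,1)$, Algorithm~\ref{alg} uses $2n$ samples and, with probability at least $1-\delta$,
\[
\PR(\widehat\theta_n)-\PR(\tPO)\le\frac{CL^2\log(2/\delta)}{\lambda n}\left(1+\frac{d^2K^2m}{h^2}+d^2N^2\rho^2\right).
\]
Here $\rho^2=12\kappa^2m^2$ under (B3a), $\rho^2=\kappa^2m\log^2(en)$ under (B3b), and $N\le2+\log_2(1+\beta_zh\rho/L)$.
\end{theorem}

Corollary~\ref{cor:exact} supplies the hypothesis on $\PR$. Under (B3a) the rate is $1/n$ with no factor of $\log n$; this case includes the instances of Proposition~\ref{prop:values}. Unlike \cite[Theorem 4.1]{mpz}, the bound is logarithmic in $1/\delta$ and does not require an interior optimum. On location families, however, that theorem has the better dimension dependence $d+m$. Our last result shows that this advantage cannot survive a change of scale.

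Say that an algorithm has \emph{radius} $r$ if the average of $\E\|\theta\|^2$ over its deployments is at most $r^2$ on every instance. The two-stage algorithm of \cite{mpz} has radius at most $\sqrt d$.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, and let $\Theta$ be the unit ball. There are a convex loss satisfying (B1) with $L=\beta_z=1$, and a set of scale families with known base distribution, $\|B\|_F\le1$, $K\le6$ and $1$-convex risks, with the following property. For every algorithm of radius $r$ that uses $n$ samples and returns $\widehat\theta\in\Theta$, one of these families has
\[
\E\,\PR(\widehat\theta)-\PR(\tPO)\ge c\min\Big\{1,\frac{d^2m}{r^2n}\Big\}.
\]
\end{theorem}

The two theorems match up to logarithms. Take $L=\beta_z=\lambda=1$, $K=6$ and the unit ball. For $r\ge2$, Algorithm~\ref{alg} with $h^2=r^2/(2\E T^2)$ has radius $r$, and integrating the tail in Theorem~\ref{thm:upper} bounds its expected excess risk. The excess risk is also $O(1)$ on these classes.
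\begin{itemize}
\item Over maps satisfying (B3b) with $\kappa=O(1)$, which include those with $\|B\|_{\mathrm{op}}\le1$, the minimax risk at radius $2$ is $\widetilde\Theta(\min\{1,d^2m/n\})$.
\item If $\|B\|_F\le1$, then (B3b) holds with $\kappa=C/\sqrt d$. Over these maps the minimax risk is $\widetilde\Theta(\min\{1,d^2m/(r^2n)\})$ for all $2\le r\le2\sqrt d$.
\end{itemize}
In the second class, an entirely unknown population of responses is thus no harder, up to logarithms, than a scale family with $d$ unknown parameters.

\section{Discussion and Future Work}

Worst-case convexity of the performative risk is governed by two features of the map: its Wasserstein speed, and the curvature of expectations along it. Fast optimization, in turn, does not require the map to be learned. It is enough that individuals respond linearly and that the loss can be evaluated away from the data.

Several limitations remain. Theorem~\ref{thm:convex} is exact for a class of losses, and a particular loss can do better. Algorithm~\ref{alg} deploys a new model for every sample. Its perturbations have all moments but unbounded support, and it needs bounds on $\kappa,L,\beta_z$ and $\lambda$. We have not evaluated it empirically. It would be useful to determine the logarithmic factors, and the best rates under a hard limit on perturbations or under smooth nonlinear responses.

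\appendix

\section{Background on Metric Derivatives}\label{app:background}

A Lipschitz curve in a metric space has a metric derivative almost everywhere, and the distance between two of its points is at most the integral of that derivative \cite[Theorem 1.1.2]{ags}. Under (A1), then, $s$ exists almost everywhere, $s\le\epsilon$, and
\begin{equation}\label{eq:length}
W_1(\D_t,\D_{t'})\le\int_t^{t'}s(x)\,dx\qquad(t<t').
\end{equation}

\begin{lemma}\label{lem:speed}
There is a countable set $\mathcal F$ of $1$-Lipschitz functions in $C_c^\infty(\R^m)$ such that, on every segment, $s=\sup_{f\in\mathcal F}G_f'$ almost everywhere.
\end{lemma}

\begin{proof}
By Kantorovich--Rubinstein duality, $W_1(\nu,\nu')$ is the supremum of $\int f\,d(\nu'-\nu)$ over $1$-Lipschitz $f$ with $f(0)=0$. Clip $f(z)$ to the interval with endpoints $\pm(R-\|z\|)_+$ and let $R\to\infty$. By dominated convergence, compactly supported $1$-Lipschitz functions give the same supremum. Mollification and separability in the uniform norm reduce these to a countable set $\mathcal F\subset C_c^\infty$ that does not depend on $\nu,\nu'$.

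Each $G_f$ is Lipschitz, with $|G_f'|\le s$ almost everywhere. Conversely,
\[
W_1(\D_t,\D_{t'})=\sup_{f\in\mathcal F}\int_t^{t'}G_f'\le\int_t^{t'}\sup_{f\in\mathcal F}G_f' .
\]
Lebesgue's differentiation theorem gives $s\le\sup_fG_f'$ almost everywhere.
\end{proof}

Write $\delta_h\Psi(t)=\Psi(t+h)+\Psi(t-h)-2\Psi(t)$. Call $\Psi$ \emph{semiconvex} if it is the sum of a convex function and a $C^{1,1}$ function on a compact interval. We use three standard facts about such a function. It is continuous in the interior and upper semicontinuous at the endpoints. The limit $\Psi''=\lim_{h\to0}\delta_h\Psi/h^2$ exists almost everywhere. Finally, $\Psi$ is convex if and only if $\Psi''\ge0$ almost everywhere, because the singular part of its distributional second derivative is nonnegative.

\section{Deferred Proofs}

\subsection{Convexity of the Performative Risk}

\paragraph{Proof of Theorem~\ref{thm:convex}: sufficiency.}
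Fix an admissible loss and a segment, and put $P(t)=\PR(\theta_t)$. Fix $t$ and let $g=\ell(\cdot;\theta_t)$, so that $P(t)=G_g(t)$.

We first check continuity. Fix a point $z_*$ in the union of the supports. By (A2) and the mean value theorem,
\[
|P(t')-G_g(t')|\le|\ell(z_*;\theta_{t'})-\ell(z_*;\theta_t)|+\beta|t'-t|\,\E_{z\sim\D_{t'}}\|z-z_*\|.
\]
The last expectation is bounded on the segment by (A1), so the right side tends to $0$ as $t'\to t$. By \eqref{eq:criterion}, $G_g$ is semiconvex. Hence $P$ is continuous on $(0,t_1)$ and upper semicontinuous at the endpoints. It now suffices to prove $P''\ge\lambda$ as distributions on $(0,t_1)$.

Applying (A3a) under $\D_{t\pm h}$ gives
\[
P(t\pm h)\ge G_g(t\pm h)\pm h\,\E_{z\sim\D_{t\pm h}}\,v^\top\nabla_\theta\ell(z;\theta_t)+\frac\gamma2h^2 .
\]
Add the two inequalities. The function $v^\top\nabla_\theta\ell(\cdot;\theta_t)$ is $\beta$-Lipschitz, so \eqref{eq:length} and then \eqref{eq:criterion} give
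\[
\delta_hP(t)\ge\delta_hG_g(t)+\gamma h^2-\beta h\int_{t-h}^{t+h}s
\ \ge\ \lambda h^2+2\beta\,\delta_hS(t)-\beta h\int_{t-h}^{t+h}s .
\]
The last expression does not involve $g$. As $h\downarrow0$, we have $\delta_hS/h^2\to s$ and $h^{-1}\int_{t-h}^{t+h}s\to2s$ almost everywhere and boundedly. Divide by $h^2$, integrate against a nonnegative $\zeta\in C_c^\infty(0,t_1)$, and move $\delta_h$ onto $\zeta$. In the limit, $\int P\zeta''\ge\lambda\int\zeta$. \qed

\paragraph{Proof of Theorem~\ref{thm:convex}: necessity.}
Let $\cG$ be rich, and suppose that every admissible loss has a $\lambda$-convex risk. Fix a segment and $g\in\cG$. The loss $g(z)+\frac\gamma2\|\theta\|^2$ is admissible, so $G_g$ is semiconvex. The same holds for $G_{g_0}$. It therefore suffices to prove that $G_g''+\gamma-2\beta s\ge\lambda$ almost everywhere.

For almost every interior $t$, the derivatives $G_g''(t)$, $G_{g_0}''(t)$ and $G_f'(t)$, $f\in\mathcal F$, all exist, and the identity of Lemma~\ref{lem:speed} holds. Fix such a $t$, a function $f\in\mathcal F$, and $\tau\in(0,1)$. With $x=v^\top(\theta-\theta_t)$ and $\eta>0$, define
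\[
\ell(z;\theta)=(1-\tau)g(z)+\tau g_0(z)+\frac\gamma2\|\theta\|^2-\beta\eta\sin(x/\eta)f(z)+\frac{\beta\|f\|_\infty}{6\eta^2}|x|^3 .
\]
This loss is admissible for small $\eta$:
\begin{itemize}
\item The only term of $\nabla_\theta\ell$ that depends on $z$ is $-\beta\cos(x/\eta)f(z)v$. This gives (A2).
\item The second derivative in $x$ of the last two terms is $\beta f(z)\sin(x/\eta)/\eta+\beta\|f\|_\infty|x|/\eta^2\ge0$. This gives (A3a), even for each fixed $z$.
\item Up to a constant, $\ell(\cdot;\theta)=(1-\tau)g+\tau(g_0+\eta'f)$ with $|\eta'|\le\beta\eta/\tau$. By richness, this lies in $\cG$ for all $\theta$ once $\eta$ is small.
\end{itemize}
Its risk $P$ along the segment thus satisfies
\begin{align*}
\lambda h^2\le\delta_hP(t)={}&(1-\tau)\delta_hG_g(t)+\tau\delta_hG_{g_0}(t)+\gamma h^2\\
&-\beta\eta\sin(h/\eta)\big[G_f(t+h)-G_f(t-h)\big]+O(h^3).
\end{align*}
Dividing by $h^2$ and letting $h\downarrow0$ gives
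\[
\lambda\le(1-\tau)G_g''(t)+\tau G_{g_0}''(t)+\gamma-2\beta G_f'(t).
\]
Let $\tau\downarrow0$, and then optimize over $f\in\mathcal F$ using Lemma~\ref{lem:speed}. \qed

\paragraph{Proof of Corollary~\ref{cor:exact}.}
Let $\cG$ consist of the functions $\frac{\gamma_z}2\|z\|^2+g$, where $g$ is convex and integrable under every $\D(\theta)$. This class is rich, with $g_0=\frac{\gamma_z+1}2\|z\|^2$.

If the convex order condition fails, some convex $g$ violates the convexity inequality for $G_g$ at three points of a segment. For any $\lambda$, adding a large multiple of $g$ to $\frac{\gamma_z}2\|z\|^2$ then violates \eqref{eq:criterion}. This proves (i).

If the condition holds, then $M$ and all such $G_g$ are convex. So \eqref{eq:criterion} holds on $\cG$ exactly when it holds for $\frac{\gamma_z}2\|z\|^2$, that is, when $\frac{\gamma_z}2M''+\gamma-2\beta s\ge\lambda$ almost everywhere. By \eqref{eq:length} and the bound $s\le\epsilon_*$, the supremum over segments of the essential supremum of $s$ is $\epsilon_*$. This proves (ii).

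For (iii), $\theta\mapsto g(a+B\theta)$ is convex whenever $g$ is, and $M$ is a quadratic with leading coefficient $\E\|Bv\|^2$. Coupling $\D_t$ and $\D_{t'}$ through the same $(a,B)$ gives $s\le\E\|Bv\|$. \qed

\subsection{The Gradient Estimator}

For $b\in\R^m$, define the defect
\[
\mathsf e(b)=\int_{\R^m}\Big|\int\varphi(t)\,p(y-tb)\,dt-p(y)\Big|\,dy .
\]

\begin{lemma}\label{lem:defect}
For the density $p$ used under (B3a), $\mathsf e(b)=0$ whenever $\|b\|\le\kappa$. For the Gaussian density, $\mathsf e(b)\le C\exp(-\sigma^2/(4\|b\|^2))$ for all $b\ne0$, and $\mathsf e(0)=0$.
\end{lemma}

\begin{proof}
The function inside the absolute value has Fourier transform $(\chi(\xi^\top b)-1)\widehat p(\xi)$. In particular $\mathsf e(0)=0$.

The transform of $\sin(x/4)/x$ is supported in $[-\frac14,\frac14]$, so that of its fourth power is supported in $[-1,1]$. In the first case, $\widehat p$ is therefore supported in the cube $\|\xi\|_\infty\le1/(\kappa\sqrt m)$, which lies in the ball of radius $1/\kappa$. On that ball $\chi(\xi^\top b)=1$.

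In the Gaussian case put $w=\|b\|/\sigma$. If $w>1$, use $\mathsf e(b)\le1+\|\varphi\|_1$. If $w\le1$, rotate, rescale, and integrate out the directions orthogonal to $b$. This gives $\mathsf e(b)=\|\psi\|_{L^1(\R)}$, where $\widehat\psi(\xi)=(\chi(w\xi)-1)e^{-\xi^2/2}$. Since $\widehat\psi$ vanishes for $|\xi|\le1/w$,
\[
|\widehat\psi(\xi)|+|\widehat\psi{}'(\xi)|\le C(1+|\xi|)e^{-\xi^2/4}\,e^{-1/(4w^2)} .
\]
Cauchy--Schwarz and Plancherel give $\|\psi\|_1\le C(\|\widehat\psi\|_2+\|\widehat\psi{}'\|_2)$, which completes the proof.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:oracle}.}
Let $(a,B)$ be the individual who generates $z$. Put $x=a+B\theta$ and $b=Bu$, so that $z=x+h_JTb$.

\emph{Tails.} We have $W\le2$, $W\|Y\|\le\rho$, $W\|Y\|^2\le2\rho^2$ and $|\omega(T)|(1+|T|)\le c_\varphi$. By (B1), $|f(z+y)+f(z-y)-2f(z)|\le\beta_z\|y\|^2$. Hence, for $j\ge1$,
\[
|\widehat\Delta_j|\le W\min\big\{Lh_j\|Y\|,\ \tfrac52\beta_zh_j^2\|Y\|^2\big\}\le h_j\rho\min\{L,\,5\beta_zh_j\rho\}\le5Lh_j\rho\,c_j .
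\]
When $J=0$, we have $|\widehat\Delta_0|\le2L(\|x-z'\|+h|T|\|b\|)$. Whatever the value of $J$,
\[
\|\widehat g\|\le L+CdL\big(N\rho+\|x-z'\|/h+\|b\|\big).
\]
Both $x$ and $z'$ have law $\D(\theta)$. By (B2), each coordinate of $x-z'$ has subgaussian norm at most $CK$. Summing the subexponential norms of the squared coordinates shows that $\|x-z'\|$ has subgaussian norm at most $CK\sqrt m$. By (B3), $\|b\|$ has subgaussian norm at most $C\kappa\le CN\rho$, since $N\ge1$ and $\rho\ge\kappa$. The triangle inequality for the subgaussian norm proves the first claim.

\emph{Mean.} Define
\[
f_j(\cdot)=\int f(\cdot+h_jy)\,p(y)\,dy,\qquad\Delta_0=f_0,\qquad\Delta_j=f_j-f_{j-1}\quad(j\ge1).
\]
By (B1), $\|\nabla\Delta_0\|\le L$, and $\|\nabla\Delta_j\|\le\min\{2L,\beta_zh_j\rho\}$ for $j\ge1$. Thus $\|\nabla\Delta_j\|\le2Lc_j$ for all $j\ge0$. Also $\|\nabla f_j-\nabla f\|\le\beta_zh_j\rho$, so $\sum_j\nabla\Delta_j=\nabla f$, and the series converges absolutely and uniformly.

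Because $p$ is symmetric, averaging $\widehat\Delta_j$ over $Y$ gives $\Delta_j(z)$ for $j\ge1$, and $\Delta_0(z)-\Delta_0(z')$ for $j=0$. The term $\Delta_0(z')$ contributes nothing to $\E\widehat g$, since $u$ is centered and independent of $(z',T,J)$. Averaging over $J$, and over $T$ by \eqref{eq:parts}, we get
\[
\E\widehat g=\E\,\nabla_\theta\ell(z';\theta)+d\,\E\Big[u\sum_{j\ge0}b^\top\!\int\varphi(t)\,\nabla\Delta_j(x+h_jtb)\,dt\Big].
\]
Since $d\,\E uu^\top=I_d$, we also have $d\,\E[u\,b^\top\nabla f(x)]=\E B^\top\nabla f(x)$. Comparison with \eqref{eq:grad} yields
\begin{equation}\label{eq:bias}
\E\widehat g-\nabla\PR(\theta)=d\,\E\Big[u\sum_{j\ge0}b^\top\mathcal E_j\Big],\qquad
\mathcal E_j=\int\varphi(t)\,\nabla\Delta_j(x+h_jtb)\,dt-\nabla\Delta_j(x).
\end{equation}

We bound $\mathcal E_j$ in two ways. First, $\|\mathcal E_j\|\le2(1+\|\varphi\|_1)Lc_j$. Second, let $i\in\{j,j-1\}$ with $i\ge0$, and put $b'=(h_j/h_i)b\in\{b,b/2\}$. A change of variables gives
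\[
\int\varphi(t)\,\nabla f_i(x+h_jtb)\,dt-\nabla f_i(x)=\int\nabla f(x+h_iy)\Big[\int\varphi(t)\,p(y-tb')\,dt-p(y)\Big]dy .
\]
Hence $\|\mathcal E_j\|\le L(\mathsf e(b)+\mathsf e(b/2))$. Under (B3a) this vanishes by Lemma~\ref{lem:defect}, so $\widehat g$ is unbiased.

Under (B3b), take the geometric mean of the two bounds. Since $N\ge\max\{1,\lfloor\log_2k\rfloor\}$, we have $\sum_{j\ge0}\sqrt{c_j}\le CN$. Put $y=\|b\|/\kappa$. By \eqref{eq:bias} and Lemma~\ref{lem:defect},
\[
\|\E\widehat g-\nabla\PR(\theta)\|\le CdLN\kappa\ \E\Big[y\exp\Big(-\frac{\log^2(en)}{8y^2}\Big)\Big],
\]
where the integrand is read as $0$ at $y=0$. Now $y\le e^{y^2/2}$, and the AM--GM inequality gives $\log^2(en)/(8y^2)+y^2/2\ge\frac12\log(en)$. The expectation is therefore at most $(en)^{-1/2}\E e^{y^2}\le2/\sqrt n$. Since $\kappa\le\rho$, the bias is at most $V/\sqrt n$. \qed

\subsection{Upper and Lower Bounds}

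\paragraph{Proof of Theorem~\ref{thm:upper}.}
Given Lemma~\ref{lem:oracle}, this is a standard high-probability analysis (compare \cite{lacoste,harvey}). We give the details because of the bias.

Let $\E_i$ denote expectation given the history before round $i$. Define
\[
v_i=\theta_i-\tPO,\qquad r_i=\nabla\PR(\theta_i)-\E_i\widehat g_i,\qquad M_i=(\E_i\widehat g_i-\widehat g_i)^\top v_i .
\]
Strong convexity gives
\begin{equation}\label{eq:split}
\PR(\theta_i)-\PR(\tPO)\le\Big[\widehat g_i^\top v_i-\frac\lambda4\|v_i\|^2\Big]+\Big[r_i^\top v_i-\frac\lambda8\|v_i\|^2\Big]+\Big[M_i-\frac\lambda8\|v_i\|^2\Big].
\end{equation}
We multiply by $i$, sum over $i\le n$, and treat the three brackets in turn.

Projection is nonexpansive, so the first bracket is at most
\[
\frac\lambda8\big[(i-1)\|v_i\|^2-(i+1)\|v_{i+1}\|^2\big]+\frac{2\|\widehat g_i\|^2}{\lambda(i+1)} .
\]
Its weighted sum telescopes and is at most $\frac2\lambda\sum_i\|\widehat g_i\|^2$. By Lemma~\ref{lem:oracle}, $\E\exp(\sum_i\|\widehat g_i\|^2/V^2)\le2^n$. So $\sum_i\|\widehat g_i\|^2\le V^2(n+\log(2/\delta))$ with probability at least $1-\delta/2$.

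The second bracket is at most $2\|r_i\|^2/\lambda\le2V^2/(\lambda n)$. Its weighted sum is at most $2V^2n/\lambda$.

Conditionally on the past, $M_i$ is centered with subgaussian norm at most $CV\|v_i\|$. Hence $\E_ie^{\alpha M_i}\le\exp(C_1\alpha^2V^2\|v_i\|^2)$ for all real $\alpha$ \cite[Proposition 2.5.2]{vershynin}. Choose $\alpha=\lambda/(8C_1V^2n)$. For $i\le n$, we then have $\E_i\exp\big(\alpha i(M_i-\frac\lambda8\|v_i\|^2)\big)\le1$. By Markov's inequality, the weighted sum of the third brackets is at most $8C_1V^2n\log(2/\delta)/\lambda$ with probability at least $1-\delta/2$.

Combining the three bounds with Jensen's inequality, with probability at least $1-\delta$,
\[
\frac{n(n+1)}2\big(\PR(\widehat\theta_n)-\PR(\tPO)\big)\le\frac{CV^2n\log(2/\delta)}\lambda .
\]
Substituting the value of $V$ completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $m'=\lfloor m/2\rfloor$, and let $\xi$ be uniform on $\{\pm1/\sqrt{m'}\}^{m'}$. Let $U$ be independent of $\xi$, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Extended by zero, this density is $C^1$, and its Fisher information for location is $\pi^2$. Put $R=2+\sqrt{m'}(1+U)$. For $\mu\in\R^d$ with $\|\mu\|\le1$, define
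\[
z=\big((R+\mu^\top\theta)\,\xi,\ \xi\big),\qquad\ell\big((y,y');\theta\big)=H(\|y\|)+\tfrac12\|\theta\|^2,
\]
appending a zero coordinate if $m$ is odd. This is a scale family, with centered base variable $z_0=(R\xi,\xi)$, $\Sigma_0=I$, and $\Sigma(\theta)(y,y')=((\mu^\top\theta)y',0)$. Its response matrix has $\|B\|_F=\|\mu\|\le1$. The loss is convex and satisfies (B1) with $L=\beta_z=1$.

For $\theta\in\Theta$ we have $1\le R+\mu^\top\theta\le5\sqrt{m'}$. Conditioning on $R$ and applying Hoeffding's lemma gives (B2) with $K^2=26$. Moreover,
\[
\PR(\theta)=\E R-\tfrac12+\mu^\top\theta+\tfrac12\|\theta\|^2\qquad(\theta\in\Theta).
\]
The excess risk of $\widehat\theta$ is thus $\frac12\|\widehat\mu-\mu\|^2$, where $\widehat\mu=-\widehat\theta$.

We follow the proof of the van Trees inequality \cite{gill}, allowing adaptive deployments. Give $\mu$ independent coordinates distributed as $U/\sqrt d$, and call this prior density $\nu$. Observing the $i$th sample is equivalent to observing $\xi_i$ and $y_i=R_i+\mu^\top\theta_i$, where $\theta_i$ is the $i$th deployment. Condition on all the $\xi_i$ and on the internal randomness of the algorithm. The joint density of $(\mu,y_1,\dots,y_n)$ is then
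\[
Q=\nu(\mu)\prod_{i=1}^n\zeta(y_i-\mu^\top\theta_i),
\]
where $\zeta$ is the density of $R$ and $\theta_i$ is a function of $y_1,\dots,y_{i-1}$. As a function of $\mu$, $Q$ is nonnegative, $C^1$ and compactly supported. In particular, $\nabla_\mu Q=0$ wherever $Q=0$. Integration by parts gives
\[
\E\big[(\widehat\mu-\mu)^\top\nabla_\mu\log Q\big]=d .
\]
The terms of $\nabla_\mu\log Q=\nabla\log\nu(\mu)-\sum_i\theta_i\,(\zeta'/\zeta)(R_i)$ are orthogonal, because each $(\zeta'/\zeta)(R_i)$ is centered and independent of $\mu$ and the past. Removing the conditioning,
\[
\E\|\nabla_\mu\log Q\|^2=\pi^2d^2+\frac{\pi^2}{m'}\sum_{i=1}^n\E\|\theta_i\|^2\le\pi^2\Big(d^2+\frac{nr^2}{m'}\Big).
\]
By Cauchy--Schwarz,
\[
\E\|\widehat\mu-\mu\|^2\ge\frac1{\pi^2}\cdot\frac{d^2m'}{d^2m'+nr^2}\ge\frac1{6\pi^2}\min\Big\{1,\frac{d^2m}{nr^2}\Big\},
\]
where we used $m'\ge m/3$. Some $\mu$ in the support of the prior attains this average. \qed

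\end{document}
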